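# How Much Can Clustering Help? An Instance-Optimal Private Release for Randomized Experiments

Claude

*Autonomous unpublished manuscript*

## Abstract

A platform that runs a randomized experiment may have to publish privatized user-level outcomes, so that an advertiser can estimate effects on segments the platform never sees. Javanmard, Mirrokni and Pouget-Abadie proposed using public clusters to reduce the error of such a release. We determine how much clusters can help, dataset by dataset. For clusters of comparable size, the optimal error equals, up to constants, an explicit norm of the within-cluster residuals, which we call their *hidden mass*. A single $\varepsilon$-label-private mechanism, Contrast-DP, attains this error on every dataset, up to an additive term that can be made any inverse polynomial in the population size. It works with four users per cluster and never estimates a cluster's center. The matching lower bound holds even for approximately private mechanisms that are told the centers and are told the residuals up to relabeling. For arbitrary cluster sizes, the mechanism is minimax optimal for every monotone, permutation-invariant measure of cluster quality. We also prove that neither unbiased estimators under pure privacy nor mechanisms that randomize with a private prior can attain these guarantees.

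## 1 Introduction

A private release of user-level outcomes usually carries noise proportional to the range of all possible outcomes. If similar users have similar outcomes, one hopes to pay only for the variation that remains among similar users.

**Motivating application.** We adopt the scenario of Javanmard et al. (2025). An advertising platform holds sensitive outcomes from an experiment, along with public treatment assignments and public clusters. An advertiser wants the treatment effect on a segment of users and will not disclose that segment. The platform must therefore publish one private dataset that serves any segment.

Their Cluster-DP mechanism estimates a private prior for each cluster and treatment arm, resamples outcomes from it, and debiases the result. Its variance bound improves as within-cluster variance falls. However, the bound also depends on the range and number of possible outcomes, and it comes with no lower bound. This leaves open how much the best mechanism can gain from a clustering, which measure of cluster quality governs the gain, and how large the clusters must be.

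We answer these questions for $\varepsilon\le1$. A user's *residual* is the distance from their outcome to their cluster's center. Choose $x_c$ users from each cluster $c$, of size $n_c$, subject to either
$$\sum_c \frac{x_c^2}{n_c}\le\frac1{\varepsilon^2}\qquad\text{or}\qquad\sum_c\big(e^{\varepsilon x_c}-1\big)\le\sqrt n .$$
The *hidden mass* $\Psi$ is, within a factor two, the largest total residual that can be collected in this way. For clusters of comparable size, we prove that the optimal root mean squared error is of order $\Psi/n$. One mechanism attains this rate without knowing anything about the data except its range. For wholly arbitrary cluster sizes, we obtain constant-factor optimality against a weaker benchmark, and lose a factor $O(\log n\log\log n)$ against the main one.

**Organization of the paper.** Section 2 sets up the problem and the benchmark. Section 3 presents Contrast-DP and its guarantees. Section 4 gives the lower bounds and the comparison with earlier mechanisms. All proofs are in the Appendix.

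### 1.1 Related works

**Label-private releases.** Label differential privacy is due to Chaudhuri and Hsu (2011). Esfandiari et al. (2022), Ghazi et al. (2023), Badanidiyuru et al. (2023) and Javanmard et al. (2025) tune a per-user randomizer to a privately estimated label distribution. Section 4.2 shows that this two-stage design is suboptimal for small clusters.

**Data held by two parties.** McGregor et al. (2010) and Haitner et al. (2022) established the $\sqrt n$ barrier for private inner products. Chakraborty et al. (2025) and Auddy et al. (2026) derive minimax rates for correlation and regression when the coordinates are split between parties. Those rates hold over fixed models, whereas ours depend on the dataset and its clusters. Our lower bound uses the mutual-information chain rule as in testing against independence (Ahlswede and Csiszár, 1986).

**Instance optimality and clipping.** Asi and Duchi (2020), Huang et al. (2021) and Dick et al. (2023) study instance optimality when the curator knows the statistic to be estimated. Clipping at a private quantile (Amin et al., 2019) is a standard tool for such problems. Here the query is unknown, and one threshold per cluster must be chosen, possibly from only four observations. Our benchmark is in the spirit of Dick et al. (2023), and of competition with an estimator that knows the instance up to relabeling (Valiant and Valiant, 2016). Removing an unknown location through pairwise differences is an old device, used for fixed effects by Honoré (1992) and for private scale estimation by Karwa and Vadhan (2018). To our knowledge, the hidden mass, the threshold selection rule and the matching lower bound are new.

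## 2 Causal Objective, Privacy Setting, and Benchmark

We write $\lesssim$ for inequality up to a universal constant. Throughout, $0<\varepsilon\le1$ and $k:=\sqrt n/\varepsilon$.

**Causal objective.** There are $n$ units in $C$ public clusters. Unit $i$ lies in cluster $c_i$ and has fixed potential outcomes $y_i(0),y_i(1)\in[0,B]$. We call the collection $y$ of potential outcomes a *table*. The assignment $z\in\{0,1\}^n$ is completely randomized within each cluster, independently across clusters. Arm $a$ of cluster $c$ receives $n_{a,c}\ge\max\{2,\alpha n_c\}$ units, for a fixed $\alpha>0$. For a segment $w\in\{0,1\}^n$, the estimand is
$$\tau_w=\frac1n\sum_i w_i\big(y_i(1)-y_i(0)\big).$$
Multiplying by $n/\sum_iw_i$ gives the average effect in the segment.

**Privacy setting.** A mechanism $M$ sees the clusters, $z$, and the observed outcomes $y_i=y_i(z_i)$. It does not see $w$.

**Definition 2.1.** $M$ is *$(\varepsilon,\delta)$-label DP* if, for each $z$, changing one observed outcome changes its output law from $P$ to a law $P'$ with $P(E)\le e^\varepsilon P'(E)+\delta$ for all events $E$. When $\delta=0$ we say *$\varepsilon$-label DP*.

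An estimator $\hat\tau_w$ is any function of $w$, $z$ and the output of $M$. The risk of a mechanism and estimator at a table $y$ is
$$\mathcal R(y)=\max_{w\in\{0,1\}^n}\Big(\mathbb E_{DP,z}\,(\hat\tau_w-\tau_w)^2\Big)^{1/2}.$$

**Benchmark.** Given centers $\mu\in[0,B]^C$, define the residual vectors $d(0),d(1)$ by $d_i(a)=|y_i(a)-\mu_{c_i}|$. Our results hold for every choice of centers, including the best one. We compare nonnegative vectors in three increasingly permissive ways.

- $d'\preceq_{\rm in}d$ if, in every cluster and for every $j$, the $j$th largest entry of $d'$ is at most the $j$th largest entry of $d$.
- $d'\preceq_{\rm cl}d$ if the same holds after permuting the clusters. Missing entries count as zero.
- $d'\preceq_{\rm all}d$ if the same holds with the whole population viewed as one cluster.

**Definition 2.2.** For $*\in\{{\rm in},{\rm cl},{\rm all}\}$, let $\mathcal N_*(y,\mu)$ be the set of tables whose residuals, for some centers, satisfy $d'(a)\preceq_*d(a)$ for both arms. Set
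$$\mathrm{OPT}_*(y,\mu)=\inf\ \sup_{y'\in\mathcal N_*(y,\mu)}\mathcal R(y'),$$
where the infimum is over all $(\varepsilon,\delta)$-label DP mechanisms and all estimators.

The benchmark mechanism is designed with knowledge of $y$. It is judged only on tables at least as homogeneous as $y$, so it never has to guard against larger outliers. A mechanism that matches this benchmark at every table is minimax over the sublevel sets of *every* quality measure that is monotone for $\preceq_*$.

## 3 The Contrast-DP Mechanism

For $d\in\mathbb R_+^n$ and real $x\ge0$, let
$$S_c(x)=\max\Big\{\sum_{i\in c}t_id_i:\ 0\le t_i\le1,\ \sum_{i\in c}t_i\le x\Big\}.$$
This is the sum of the $x$ largest residuals in cluster $c$, linearly interpolated. Define $\mathrm{Top}_x(d)$ in the same way over the whole population.

**Definition 3.1 (Hidden mass).** Let
$$\mathcal H_1=\Big\{x\in\mathbb R_+^C:\sum_c\frac{x_c^2}{n_c}\le\frac1{\varepsilon^2}\Big\},\qquad \mathcal H_2=\Big\{x\in\mathbb R_+^C:\sum_c(e^{\varepsilon x_c}-1)\le\sqrt n\Big\}.$$
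Put $\Psi_j(d)=\max_{x\in\mathcal H_j}\sum_cS_c(x_c)$ and $\Psi=\Psi_1+\Psi_2$. For a table, put $\Psi(y,\mu)=\Psi(d(0))+\Psi(d(1))$, and likewise for $\Psi_1$ and $\mathrm{Top}_k$.

The two sets describe two ways in which privacy conceals whether outliers belong to a segment. Outliers counted by $\mathcal H_1$ hide among the members of their own cluster. Those counted by $\mathcal H_2$ hide because the release cannot reveal which clusters contain them.

Both terms are needed. Take $\varepsilon=1$ and residuals in $\{0,1\}$, with $\sqrt n$ ones.

- If the ones fill a single cluster, then $\Psi_1\asymp n^{1/4}$ and $\Psi_2\asymp\log n$.
- If they lie in distinct clusters of size four, then $\Psi_1\asymp n^{1/4}$ and $\Psi_2\asymp\sqrt n$.

The sum of squared residuals is the same in the two cases.

The mechanism measures the spread of the observed outcomes by
$$N_c(r)=\min_{t\in\mathbb R}\#\{i\in c:|y_i-t|>r\}.$$
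For a base radius $\rho>0$ and integers $j\ge0$, define
$$\beta_c=\frac{n_c}{\varepsilon\sqrt n},\qquad F_c(j;\rho)=N_c(2^j\rho)+\beta_c2^j+\frac{12j}{\varepsilon},\qquad f_c(\rho)=\min_{j\ge0}F_c(j;\rho).$$
The three terms of $F_c$ charge for clipped units, for added noise, and for the chance of selecting a large radius needlessly. Let $D(\rho)$ be the $\ell_1$ distance from $(f_c(\rho))_c$ to the set $48(\mathcal H_1+\mathcal H_2)$. Computing this distance is a convex program.

> **Algorithm 1: Contrast-DP**
>
> **Parameters:** $\varepsilon$, and an exponent $A\ge1$.
> **Input:** observed outcomes $y_1,\dots,y_n\in[0,B]$. If $k>n$, return the zero vector.
>
> **(1) Base radius.** Let $\bar s=\lceil(A+1)\log_2n\rceil$ and $T=18(A+1)\log(n)/\varepsilon$. Put $D_s=D(2^{-s}B)$ for $0\le s\le\bar s$, and $D_{\bar s+1}=\infty$. Draw $s\in\{0,\dots,\bar s\}$ with probability proportional to
> $$\exp\big(-\tfrac\varepsilon6\max\{D_s-T,\ T-D_{s+1}\}\big).$$
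> Set $\rho=2^{-s}B$.
>
> **(2) Cluster radii.** Independently for each cluster, draw $j\ge0$ with probability proportional to $\exp(-\frac\varepsilon6F_c(j;\rho))$. Set $R_c=2^j\rho$.
>
> **(3) Release.** For each cluster $c$ and each $i\in c$, return
> $$\tilde y_i=\frac1{n_c}\sum_{i'\in c}\operatorname{clip}_{2R_c}(y_i-y_{i'})+\mathrm{Laplace}(24R_c/\varepsilon).$$
> Here $\operatorname{clip}_r$ is projection onto $[-r,r]$, and the noise terms are independent.

The value $\tilde y_i$ estimates $y_i$ minus its cluster mean. The cluster mean itself is never estimated. It is not needed, because it cancels from comparisons between the two arms of a cluster.

### 3.1 Privacy guarantees

**Theorem 3.2.** Contrast-DP is $\varepsilon$-label DP for every clustering.

The mechanism does not read $z$. Under the sharp null hypothesis its output is independent of $z$, so Fisher randomization tests on the release remain exact.

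### 3.2 Estimation and error guarantees

The main upper bound applies to all bounded within-cluster contrasts.

**Theorem 3.3.** Fix a partition of $n\ge2$ units, observed outcomes $y_i\in[0,B]$, and centers $\mu$. Let $d_i=|y_i-\mu_{c_i}|$. If $\lambda\in[-1,1]^n$ sums to zero on every cluster, then
$$\Big(\mathbb E_{DP}\langle\lambda,\tilde y-y\rangle^2\Big)^{1/2}\lesssim A\,\Psi(d)+Bn^{-A}.$$
If a public bound $\bar\Psi\ge\Psi(d)$ is available, replacing step (1) by $\rho=3\bar\Psi/k$ gives error $\lesssim\bar\Psi$. When $\bar\Psi=0$, one releases zeros.

To estimate a segment effect, let $\bar w_c$ and $\bar w_{a,c}$ be the means of $w$ in cluster $c$ and in its arm $a$. For a unit $i$ in arm $a$ of cluster $c$, set
$$\lambda_i=(2a-1)\left[\frac{n_c\bar w_c}{n_{a,c}}+\frac{n_c-1}{n_{a,c}-1}(w_i-\bar w_{a,c})\right],\qquad \hat\tau_w=\frac1n\sum_i\lambda_i\tilde y_i. \tag{1}$$
The first term is a stratified difference in means. The second is a difference of within-arm sample covariances between $w$ and the outcome.

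**Theorem 3.4.** For every clustering, table $y$ and centers $\mu$, Contrast-DP with estimator (1) satisfies
$$\mathcal R(y)\lesssim\frac{A\,\Psi(y,\mu)+Bn^{-A}}{\alpha n}.$$

For example, if all residuals are at most $r$, the leading term is $O(r/(\varepsilon\sqrt n))$ for fixed $A$ and $\alpha$. This holds even for clusters of size four.

**Remark 3.5 (Separate centers for the arms).** Our residuals use one center per cluster, so they include the treatment effects. If cluster-level effects are large, run Algorithm 1 with budget $\varepsilon/2$ on the $2C$ cluster–arm cells, and use its output for the covariance terms of (1). Release each cluster's difference in means separately, with noise $\mathrm{Laplace}(2B/(\varepsilon\alpha n_c))$. The risk is then $\lesssim(A\Psi+B\sqrt C/\varepsilon)/(\alpha n)$, where $\Psi$ may use different centers in the two arms. We do not claim that the extra term is optimal.

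## 4 Optimality and Comparison with Baselines

### 4.1 Lower bounds and instance optimality

**Theorem 4.1.** There is a universal $\kappa>0$ such that the following hold for all $\delta\le\kappa n^{-3}$, all tables $y$ and all centers $\mu$.

(a) $\mathrm{OPT}_{\rm in}(y,\mu)\gtrsim\Psi_1(y,\mu)/n$.

(b) If $\max_cn_c\le\vartheta\min_cn_c$, then $\mathrm{OPT}_{\rm cl}(y,\mu)\gtrsim\Psi(y,\mu)/(\vartheta n)$.

(c) $\mathrm{OPT}_{\rm all}(y,\mu)\gtrsim\mathrm{Top}_k(y,\mu)/n$.

All the hard tables have every center equal to zero, so the bounds persist when the centers are public.

Combining the upper and lower bounds gives our main result.

**Theorem 4.2 (Instance optimality).** Let $\delta\le\kappa n^{-3}$, and let $\mathcal R$ be the risk of Contrast-DP with estimator (1). The following hold for every $y$ and $\mu$, with constants depending only on $A$ and $\alpha$, and in (a) also on $\vartheta$.

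(a) If the cluster sizes are within a factor $\vartheta$ of each other, then
$$\mathrm{OPT}_{\rm cl}(y,\mu)=\Theta\Big(\frac{\Psi(y,\mu)}n\Big)\qquad\text{and}\qquad\mathcal R(y)=O\big(\mathrm{OPT}_{\rm cl}(y,\mu)+Bn^{-A-1}\big).$$

(b) If $\sum_c1/n_c\le\log^{-2}(1+\sqrt n)$, then $\mathcal R(y)=O(\mathrm{OPT}_{\rm in}(y,\mu)+Bn^{-A-1})$.

(c) For every clustering, $\mathcal R(y)=O(\mathrm{OPT}_{\rm all}(y,\mu)+Bn^{-A-1})$.

(d) For every clustering, running Contrast-DP separately on each dyadic class of cluster sizes, with suitable exponents, gives risk $O(\log n\log\log n\cdot\mathrm{OPT}_{\rm cl}(y,\mu)+Bn^{-A-1})$.

Among measures that depend only on the multiset of residuals, the right one is therefore the sum of the $\sqrt n/\varepsilon$ largest. This is the *centrum* objective of facility location, for which constant-factor approximation algorithms are known (Byrka et al., 2018). It is the natural objective when forming clusters from public predictions of the outcomes.

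**Corollary 4.3.** Let $1\le p\le\infty$, $k\le n$ and $\sigma(n/k)^{1/p}\le B$. Consider the tables that, for some centers, have $\|d(a)\|_p\le\sigma n^{1/p}$ in both arms. For every clustering, the minimax risk of $\varepsilon$-label DP mechanisms over these tables is
$$\Theta\big(\sigma\,(\varepsilon\sqrt n)^{-(1-1/p)}\big),$$
with constants depending only on $\alpha$.

The exponent is that of locally private mean estimation under a moment bound (Duchi et al., 2018), although the mechanism here is central and there may be $n/4$ unknown centers.

For $p=2$, the variance-based homogeneity measures $\phi_0,\phi_1$ of Javanmard et al. (2025) are $O(\sigma^2/n)$ on this class. The optimal squared error is of order $\sigma^2/(\varepsilon\sqrt n)$. Hence no mechanism has squared error bounded by $\phi_0+\phi_1$ times a function of $\varepsilon$ alone.

### 4.2 Unbiased and prior-based baselines

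Cluster-DP is unbiased, and it randomizes with a private prior. Each of these features prevents optimality.

**Proposition 4.4.** Let $M$ be $\varepsilon$-label DP. Suppose $\hat\tau_w$ is unbiased for every segment and every table with values in a set $\mathcal Y\supseteq\{0,B\}$. Then, at every such table and for every clustering,
$$\mathcal R(y)\ge\frac{B}{2(e^\varepsilon-1)\sqrt n}.$$

Under pure privacy, unbiased estimators thus pay for the whole range even when the clusters are perfectly homogeneous. The proof is a Chapman–Robbins (1951) argument. Kamath et al. (2023) prove related obstructions for mean estimation.

Call a mechanism *prior-based* if it has the following two stages.

1. It releases an $\varepsilon$-label DP summary that depends on the outcomes only through the histograms of the cluster–arm cells.
2. It passes each outcome independently through an $\varepsilon$-DP randomizer, which may depend on the unit, on $z$ and on the summary.

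This class includes Cluster-DP when both of its stages are calibrated for pure privacy. The next bound allows any estimator, biased or not.

**Proposition 4.5.** Suppose each cluster has four units, two of them treated, and $n$ exceeds a universal constant. Let $0<r\le B/4$. For every prior-based mechanism and estimator, some table with all residuals at most $r$ has
$$\mathcal R(y)\gtrsim\min\Big\{r,\ \frac{B}{\varepsilon\sqrt n},\ \frac{r}{\varepsilon^2\sqrt n}\Big\}.$$

For $B\ge r/\varepsilon$ and large $n$, the worst-case squared error on these tables exceeds that of Contrast-DP by a factor of order at least $1/\varepsilon^2$.

## 5 Conclusion

The value of a clustering for a private user-level release is measured by the hidden mass of its residuals. One mechanism attains that value on every dataset, even when no cluster is large enough for its center to be learned privately. We have not optimized the constants or evaluated the mechanism numerically. Sharp constants, and the optimal dependence on large cluster-level treatment effects, remain open.

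## References

- Ahlswede, R. and Csiszár, I. Hypothesis testing with communication constraints. *IEEE Trans. Inf. Theory*, 1986.
- Amin, K., Kulesza, A., Muñoz Medina, A. and Vassilvitskii, S. Bounding user contributions: A bias-variance trade-off in differential privacy. *ICML*, 2019.
- Asi, H. and Duchi, J. Near instance-optimality in differential privacy. arXiv:2005.10630, 2020.
- Auddy, A., Cai, T. T. and Chakraborty, A. Interaction and minimax rates in differentially private vertical federated linear regression. arXiv:2612.06230, 2026.
- Badanidiyuru, A. et al. Optimal unbiased randomizers for regression with label differential privacy. *NeurIPS*, 2023.
- Byrka, J., Sornat, K. and Spoerhase, J. Constant-factor approximation for ordered k-median. *STOC*, 2018.
- Chakraborty, A., Auddy, A. and Cai, T. T. When data can't meet: Estimating correlation across privacy barriers. *NeurIPS*, 2025.
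- Chapman, D. and Robbins, H. Minimum variance estimation without regularity assumptions. *Ann. Math. Statist.*, 1951.
- Chaudhuri, K. and Hsu, D. Sample complexity bounds for differentially private learning. *COLT*, 2011.
- Dick, T., Kulesza, A., Sun, Z. and Suresh, A. T. Subset-based instance optimality in private estimation. *ICML*, 2023.
- Duchi, J., Jordan, M. and Wainwright, M. Minimax optimal procedures for locally private estimation. *JASA*, 2018.
- Dwork, C. and Roth, A. *The Algorithmic Foundations of Differential Privacy*. 2014.
- Esfandiari, H., Mirrokni, V., Syed, U. and Vassilvitskii, S. Label differential privacy via clustering. *AISTATS*, 2022.
- Ghazi, B. et al. Regression with label differential privacy. *ICLR*, 2023.
- Haitner, I., Mazor, N., Silbak, J. and Tsfadia, E. On the complexity of two-party differential privacy. *STOC*, 2022.
- Honoré, B. Trimmed LAD and least squares estimation of truncated and censored regression models with fixed effects. *Econometrica*, 1992.
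- Huang, Z., Liang, Y. and Yi, K. Instance-optimal mean estimation under differential privacy. *NeurIPS*, 2021.
- Javanmard, A., Mirrokni, V. and Pouget-Abadie, J. Improving the variance of differentially private randomized experiments through clustering. *ICML*, 2025. arXiv:2308.00957.
- Kamath, G., Mouzakis, A., Regehr, M., Singhal, V., Steinke, T. and Ullman, J. A bias-accuracy-privacy trilemma for statistical estimation. arXiv:2301.13334, 2023.
- Karwa, V. and Vadhan, S. Finite sample differentially private confidence intervals. *ITCS*, 2018.
- McGregor, A., Mironov, I., Pitassi, T., Reingold, O., Talwar, K. and Vadhan, S. The limits of two-party differential privacy. *FOCS*, 2010.
- McSherry, F. and Talwar, K. Mechanism design via differential privacy. *FOCS*, 2007.
- Valiant, G. and Valiant, P. Instance optimal learning of discrete distributions. *STOC*, 2016.

## A Appendix

### A.1 Notation and elementary facts

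For a random variable $X$, write $\|X\|_{L^2}=(\mathbb EX^2)^{1/2}$. We use four facts.

**(F1)** $S_c$ is concave and nondecreasing, with $S_c(0)=0$. It is therefore subadditive, and $S_c(tx)\le tS_c(x)$ for $t\ge1$. In particular, $x\in t\mathcal H_j$ with $t\ge1$ implies $\sum_cS_c(x_c)\le t\Psi_j$. Each $\Psi_j$ is monotone and subadditive in $d$, being a maximum of nonnegative linear forms.

**(F2)** The sets $\mathcal H_1$, $\mathcal H_2$ and $\mathcal H_1+\mathcal H_2$ are compact and convex, and are closed under decreasing coordinates within $\mathbb R_+^C$. Since $e^u-1$ is superadditive on $\mathbb R_+$, any $x\ge0$ with $\sum_cx_c\le t\log(1+\sqrt n)/\varepsilon$ lies in $t\mathcal H_2$. Also $(\beta_c)_c\in\mathcal H_1$.

**(F3)** $\|d\|_2\le\Psi_1(d)$ and $\Psi(d)\le2\,\mathrm{Top}_k(d)$.

For the first inequality, take $t_i=d_i/\|d\|_2$ and $x_c=\sum_{i\in c}t_i$. Cauchy–Schwarz gives $\sum_cx_c^2/n_c\le1$, so $x\in\mathcal H_1$. For the second, every point of $\mathcal H_1\cup\mathcal H_2$ has $\sum_cx_c\le k$.

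**(F4)** $N_c(r)$ is nonincreasing in $r$ and is at most $\#\{i\in c:d_i>r\}$, where $d_i=|y_i-\mu_{c_i}|$. Consequently, $N_c(r)\ge x$ implies $S_c(x)\ge xr$.

### A.2 Proof of Theorem 3.2

We use three standard results (McSherry and Talwar, 2007; Dwork and Roth, 2014). Sampling with probability proportional to $\exp(-\varepsilon'L/2)$ is $\varepsilon'$-DP when the loss $L$ has sensitivity one. Adding independent $\mathrm{Laplace}(\Delta/\varepsilon')$ noise to a vector of $\ell_1$ sensitivity $\Delta$ is $\varepsilon'$-DP. Budgets add under adaptive composition.

Change the outcome of one unit $i\in c$. Each $N_c(r)$ changes by at most one, and other clusters are unaffected. Hence $F_c$, $f_c$, $D$ and the loss in step (1) all have sensitivity one. Steps (1) and (2) are each $\varepsilon/3$-DP.

Given the radii, coordinate $i$ of the noiseless release changes by at most $4R_c$. Every other coordinate in $c$ changes by at most $4R_c/n_c$. The $\ell_1$ sensitivity is thus at most $8R_c$, and step (3) is $\varepsilon/3$-DP. ∎

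### A.3 Proof of Theorem 3.3

If $k>n$, then $(n_c)_c\in\mathcal H_1$, and the zero release has error at most $\|d\|_1=\Psi_1(d)$. Assume from now on that $k\le n$. Write $\Psi=\Psi(d)$, let $v$ be the noiseless release, and let $\bar y_c$ be the mean observed outcome in cluster $c$. We need three lemmas, which are proved after the theorem.

**Lemma A.1 (Clipping error).** $\sum_{i\in c}|v_i-(y_i-\bar y_c)|\le4S_c(N_c(R_c))$.

**Lemma A.2 (Cluster radii).** Condition on $\rho$. Then $\|N_c(R_c)\|_{L^2}\le2f_c(\rho)$. Moreover, if an integer $J\ge0$ satisfies $N_c(2^J\rho)\le\beta_c2^J$, then $\mathbb ER_c^2\le3(2^J\rho)^2$.

**Lemma A.3 (A sufficient base radius).** Suppose $\rho k>2\Psi$. Let $J_c$ be the smallest $j\ge0$ with $N_c(2^j\rho)\le\beta_c2^j$. Then
$$\sum_cn_c4^{J_c}\le9n\qquad\text{and}\qquad D(\rho)=0.$$

Since $\lambda$ sums to zero on clusters, the error splits as
$$\langle\lambda,\tilde y-y\rangle=\sum_i\lambda_i\big(v_i-(y_i-\bar y_{c_i})\big)+\langle\lambda,\tilde y-v\rangle.$$
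We first bound both terms conditionally on $\rho$.

**Bounding the clipping term.** We have $f_c(\rho)\ge\beta_c>0$, and (F1) gives $S_c(N)\le S_c(f_c)(1+N/f_c)$. By Lemmas A.1 and A.2 and Minkowski's inequality, the clipping term has $L^2$ norm at most
$$12\sum_cS_c(f_c(\rho)). \tag{2}$$

**Bounding the noise term.** Let $\rho^*=2^\ell\rho$, where $\ell\ge0$ is the smallest integer with $\rho^*k>2\Psi$. Then $\rho^*k\le\max\{4\Psi,\rho k\}$. Take $J_c$ from Lemma A.3 applied at $\rho^*$. We have
$$N_c(2^{J_c+\ell}\rho)\le\beta_c2^{J_c}\le\beta_c2^{J_c+\ell}.$$
Lemma A.2 then gives $\sum_cn_c\mathbb ER_c^2\le27n\rho^{*2}$. The noise term is centered, with variance $\lesssim\sum_cn_c\mathbb ER_c^2/\varepsilon^2$. Its $L^2$ norm is therefore
$$\lesssim\rho^*k\le4\Psi+\rho k. \tag{3}$$

If $\rho=3\bar\Psi/k$, then $D(\rho)=0$ by Lemma A.3. By (F1), both (2) and (3) are $\lesssim\bar\Psi$. This proves the second claim of the theorem.

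**Analyzing step (1).** At $\rho=B$ we have $f_c=\beta_c$, so $D_0=0$. The largest $s$ with $D_s\le T$ therefore exists, and its loss is at most zero. Since $\bar s+1\le n^{A+1}$, the selected loss is at least $T$ with probability at most
$$(\bar s+1)e^{-\varepsilon T/6}\le n^{-2A-2}.$$
For every $\rho\le B$, both (2) and (3) are $\lesssim nB$. This event therefore contributes $\lesssim B^2n^{-2A}$ to the mean squared error.

Outside this event, $D_s<2T$ and $D_{s+1}>0$.

The first inequality shows that $f(\rho)\le x+x'$ coordinatewise, for some $x\in48(\mathcal H_1+\mathcal H_2)$ and some $x'\ge0$ with $\|x'\|_1\le2T$. By (F2), $x'\in72(A+1)\mathcal H_2$. By (F1), expression (2) is $\lesssim A\Psi$.

If $s<\bar s$, the second inequality and Lemma A.3 give $(\rho/2)k\le2\Psi$. If $s=\bar s$, then $\rho k\le Bn^{-A}$. In both cases (3) is $\lesssim\Psi+Bn^{-A}$. ∎

#### Proof of Lemma A.1

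Put $N=N_c(R_c)$. There is a set $O\subseteq c$ of $N$ units such that all other outcomes in $c$ lie in an interval of length $2R_c$. Only pairs that meet $O$ can be clipped. Clipping changes $y_i-y_{i'}$ by at most $d_i+d_{i'}$. The total error is therefore at most
$$\frac2{n_c}\sum_{i\in O}\sum_{i'\in c}(d_i+d_{i'})=2\sum_{i\in O}d_i+\frac{2N}{n_c}\sum_{i'\in c}d_{i'}\le4S_c(N).\qquad∎$$

#### Proof of Lemma A.2

Write $f=f_c(\rho)$ and $N=N_c(R_c)$. If $f<12/\varepsilon$, the minimum defining $f$ is attained at $j=0$. Then $N\le N_c(\rho)\le f$ always.

Suppose $f\ge12/\varepsilon$. The normalizing constant in step (2) is at least $e^{-\varepsilon f/6}$, so
$$\mathbb Ee^{\varepsilon N/6}\le e^{\varepsilon f/6}\sum_{j\ge0}e^{-2j}\le2e^{\varepsilon f/6}.$$
Thus $\mathbb P(N>f+t)\le2e^{-\varepsilon t/6}$. Integrating gives $\mathbb E(N-f)_+^2\le144/\varepsilon^2$. Hence $\|N\|_{L^2}\le f+12/\varepsilon\le2f$.

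For the second claim, let $j>J$. Then $\beta_c2^j\ge N_c(2^J\rho)+\beta_c2^J$, so
$$F_c(j;\rho)-F_c(J;\rho)\ge12(j-J)/\varepsilon.$$
Index $j$ therefore has probability at most $e^{-2(j-J)}$, and
$$\mathbb ER_c^2\le(2^J\rho)^2\sum_{\ell\ge0}(4e^{-2})^\ell\le3(2^J\rho)^2.\qquad∎$$

#### Proof of Lemma A.3

**The set $\mathcal H_1$.** Put $x_c=\beta_c2^{J_c-1}$ if $J_c\ge1$, and $x_c=0$ otherwise. When $J_c\ge1$, minimality gives $N_c(2^{J_c-1}\rho)>x_c$. By (F4), in either case,
$$S_c(x_c)\ge\frac{\rho x_c^2}{\beta_c}=\rho k\,\frac{\varepsilon^2x_c^2}{n_c}.$$
Let $t=(\sum_c\varepsilon^2x_c^2/n_c)^{1/2}$. If $t>1$, then (F1) gives $\rho kt^2\le t\Psi_1$, contradicting $\rho k>2\Psi$. So $x\in\mathcal H_1$.

Since $\beta_c2^{J_c}\le\beta_c+2x_c$, we obtain $(\beta_c2^{J_c})_c\in3\mathcal H_1$. This is exactly the inequality $\sum_cn_c4^{J_c}\le9n$.

**The set $\mathcal H_2$.** Let
$$u_c=\min_{j\ge0}\{N_c(2^j\rho)+12j/\varepsilon\},$$
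attained at $j_c$, and now put $x_c=u_c/48$. At $j=\lfloor\varepsilon u_c/24\rfloor$ we have $N_c(2^j\rho)\ge u_c/2\ge x_c$ and $2^j\ge\frac12e^{\varepsilon x_c}$. By (F4),
$$S_c(x_c)\ge\frac\rho2x_ce^{\varepsilon x_c}\ge\frac{\rho}{2\varepsilon}(e^{\varepsilon x_c}-1).$$
Let $t=n^{-1/2}\sum_c(e^{\varepsilon x_c}-1)$. If $t>1$, convexity gives $x/t\in\mathcal H_2$, and then
$$\Psi_2\ge\frac1t\sum_cS_c(x_c)\ge\frac{\rho k}2.$$
This again contradicts $\rho k>2\Psi$. So $u\in48\mathcal H_2$.

**Combining the two.** At $j=\min\{J_c,j_c\}$ we have $N_c(2^j\rho)\le\beta_c2^{J_c}+N_c(2^{j_c}\rho)$. Hence $f_c(\rho)\le2\beta_c2^{J_c}+u_c$. By (F2), $f(\rho)\in48(\mathcal H_1+\mathcal H_2)$. ∎

### A.4 Proof of Theorem 3.4 and Remark 3.5

The coefficients in (1) sum to zero on each cluster and satisfy $|\lambda_i|\le3/\alpha$. Let $\hat\tau_w^0$ be the same estimator applied to the true observed outcomes. The observed residuals are at most $d(0)+d(1)$. Conditioning on $z$ and applying Theorem 3.3 gives
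$$n\|\hat\tau_w-\hat\tau_w^0\|_{L^2}\lesssim\alpha^{-1}\big(A\Psi(y,\mu)+Bn^{-A}\big).$$

**Mean of $\hat\tau_w^0$.** Under sampling without replacement, sample means and sample covariances are unbiased for their finite-population versions. Write $\tau_i=y_i(1)-y_i(0)$. Cluster $c$ contributes to $n\mathbb E\hat\tau_w^0$ the amount
$$\bar w_c\sum_{i\in c}\tau_i+\sum_{i\in c}(w_i-\bar w_c)\tau_i=\sum_{i\in c}w_i\tau_i.$$
So $\hat\tau_w^0$ is unbiased.

**Variance of $\hat\tau_w^0$.** We may replace $y_i(a)$ by $e_i=y_i(a)-\mu_c$. Up to sign, arm $a$ of cluster $c$ then contributes
$$\sum_{i\in c:\,z_i=a}g_ie_i\;-\;\frac{n_c-1}{n_{a,c}-1}(\bar w_{a,c}-\bar w_c)\sum_{i\in c:\,z_i=a}e_i,$$
where the $g_i$ are nonrandom and $|g_i|\le3/\alpha$. The first sum has variance at most $\sum_{i\in c}g_i^2e_i^2$.

For the second term, $\mathbb E(\bar w_{a,c}-\bar w_c)^2\le1/(4n_{a,c})$, and the square of the sum is always at most $n_{a,c}\sum_{i\in c}e_i^2$. Its second moment is thus at most $\alpha^{-2}\sum_{i\in c}e_i^2$.

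By independence across clusters and (F3),
$$n\|\hat\tau_w^0-\tau_w\|_{L^2}\lesssim\alpha^{-1}\big(\|d(0)\|_2+\|d(1)\|_2\big)\le\alpha^{-1}\Psi(y,\mu).$$
This proves the theorem. With a public bound $\bar\Psi\ge\Psi(y,\mu)$, the same argument gives
$$\mathcal R(y)\lesssim\bar\Psi/(\alpha n). \tag{4}$$

**Remark 3.5.** The covariance terms are contrasts within cells. Halving $\varepsilon$ doubles each set $\mathcal H_j$. A feasible vector for the cell partition, restricted to one arm, is feasible for the original partition. So the hidden mass of the cells is at most $2\Psi(d(0))+2\Psi(d(1))$, with any arm-specific centers.

Each difference in means has sensitivity at most $B/(\alpha n_c)$. The noise added to these differences contributes standard deviation $\lesssim B\sqrt C/(\alpha\varepsilon n)$. Finally, $\hat\tau_w^0-\tau_w$ is unchanged by arm-specific shifts within a cluster, so the variance bound above still applies. ∎

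### A.5 Proof of Theorem 4.1

We write $M$ also for the mechanism's output, and $I$ for mutual information. The first lemma reduces the theorem to an information bound.

**Lemma A.4.** Let a random table and finite random variables $W,V$ be jointly independent of $z$. Suppose $W$ is independent of $V$, and its law is invariant under an involution $W\mapsto\bar W$. Let $w_+=w(W,V)$ and $w_-=w(\bar W,V)$ be segments. Assume that:

- $\tau_{w_-}\le0$ always;
- $n\tau_{w_+}=\sum_\gamma h_\gamma X_\gamma$, with independent Bernoulli variables $X_\gamma$, mean $\Delta>0$, and constants $0\le h_\gamma\le2\Delta$;
- $I(W;M\mid V,z)\le1/1152$.

Then the supremum of $n\mathcal R$ over the possible tables is at least $\Delta/28$.

*Proof.* By Pinsker's inequality, the law of $(W,V,z,M)$ is within total variation $1/48$ of the product of the laws of $W$ and $(V,z,M)$. That product is invariant under the involution. So the laws of $(w_+,z,M)$ and $(w_-,z,M)$ are within $1/24$.

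The second moment of $n\tau_{w_+}$ is at most $3\Delta^2$. By the Paley–Zygmund inequality, $n\tau_{w_+}\ge\Delta/2$ with probability at least $1/12$.

Let $\varrho$ be the supremum of $n\mathcal R$. By Markov's inequality, the event $n\hat\tau_w\ge\Delta/4$ has probability at most $16\varrho^2/\Delta^2$ for $w_-$. For $w_+$ it has probability at least $1/12-16\varrho^2/\Delta^2$. Hence $32\varrho^2/\Delta^2\ge1/24$. ∎

**The hard tables.** A *gadget* has integers $g,N\ge1$, an even block size $b\ge2$, a probability $\theta$, and $N$ nonnegative heights. It occupies $gN$ disjoint blocks of $b$ units, indexed by a host $u\le g$ and a layer $\ell\le N$.

In every block, choose a uniformly random half, and mark a uniformly random unit in that half. With probability $\theta$, activate one uniformly random host. For each $\ell$, the marked unit of the active host in layer $\ell$ receives the $\ell$th height as its potential outcome $y_i(1)$.

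We use independent gadgets on disjoint sets of units. All other potential outcomes, and all centers, are zero. Let $W$ be the collection of chosen halves and $\bar W$ the collection of complementary halves. Let $w_+$ and $w_-$ be their respective unions. Then $\tau_{w_-}=0$, and $n\tau_{w_+}$ is the sum of the total heights of the active gadgets.

**Lemma A.5.** For every $(\varepsilon,\delta)$-label DP mechanism,
$$I(W;M\mid z)\lesssim\sum_{\text{gadgets}}\left(\frac{\theta^2N\varepsilon^2e^{3\varepsilon N}}{gb}+N^2e^{\varepsilon N}\delta\right). \tag{5}$$

We prove this lemma below. It suffices to prove the theorem for the arm with the larger value of the relevant norm. By exchanging arms and changing signs, take this to be arm $1$, and write $d=d(1)$. Let $\kappa_0\le1/4$ be a small universal constant.

**A single large residual.** Let $h=\max_id_i>0$, attained at $i$. Compare the zero table with the table whose only nonzero entry is $y_i(1)=h$, using the segment $\{i\}$. Both tables lie in $\mathcal N_{\rm in}$. If $n\mathcal R\le\varrho$ on both, privacy and Markov's inequality give
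$$1-4\varrho^2/h^2\le4e\varrho^2/h^2+\delta.$$
For $\delta\le1/2$, this implies
$$n\,\mathrm{OPT}_{\rm in}\ge\max_id_i/6. \tag{6}$$

Every gadget below has $N=1$ or $\theta\ge1/2$. If $\theta\ge1/2$, its total height is at most $2\Delta$. If $N=1$ and its height exceeds $2\Delta$, then (6) already gives the lower bound $\Delta/3$. We may therefore assume the height condition of Lemma A.4.

Our gadgets also satisfy $\sum N\le n$ and $e^{\varepsilon N}\le e(1+\sqrt n)$. The terms involving $\delta$ in (5) thus sum to $O(n^{5/2}\delta)=O(\kappa)$.

**Part (a).** Take $x\in\mathcal H_1$ attaining $\Psi_1(d)$, with $x_c\le n_c$. For each cluster with $x_c>0$, put
$$q_c=\kappa_0x_c,\qquad L_c=\lceil q_c\rceil,\qquad\theta_c=q_c/L_c,\qquad b_c=2\lfloor n_c/(2L_c)\rfloor.$$
Since $n_c\ge4$, we have $L_c\le n_c/2$ and $b_c\ge n_c/(2L_c)$.

Inside cluster $c$, place $L_c$ gadgets with $g=N=1$, block size $b_c$ and probability $\theta_c$. Their heights are the $L_c$ largest residuals of that cluster. Every resulting table lies in $\mathcal N_{\rm in}$. The first terms of (5) sum to at most
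$$2e^3\varepsilon^2\sum_cq_c^2/n_c\le2e^3\kappa_0^2.$$
For small enough $\kappa_0$ and $\kappa$, Lemma A.4 applies. Considering $q_c\le1$ and $q_c>1$ separately shows that
$$\theta_cS_c(L_c)\ge S_c(q_c)/2. \tag{7}$$
By (F1), $\Delta\ge\kappa_0\Psi_1(d)/2$, which proves (a).

**Part (c).** The construction for (a) uses only that $z$ is independent of the table. Apply it with the whole population treated as one cluster. Then $\Psi_1$ becomes $\mathrm{Top}_k$, and all the tables lie in $\mathcal N_{\rm all}$.

**Part (b).** Let $m=\min_cn_c$, so that $n\le\vartheta mC$. Take $x\in\mathcal H_2$ attaining $\Psi_2(d)$, with $x_c\le n_c$. Put $t_c=e^{\varepsilon x_c}-1$. Call a cluster *light* if $t_c<\sqrt n/C$, and *heavy* otherwise. We have
$$\sum_{c\text{ light}}\frac{\varepsilon^2x_c^2}{n_c}\le\sum_{c\text{ light}}\frac{t_c^2}{m}\le\frac n{Cm}\le\vartheta.$$
The light clusters therefore contribute at most $\sqrt\vartheta\,\Psi_1(d)$ to $\Psi_2(d)$. Part (a) covers this contribution.

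For each heavy cluster, put
$$g_c=\lfloor Ct_c/\sqrt n\rfloor\ge Ct_c/(2\sqrt n).$$
Since $\sum g_c\le C$, we can assign to the heavy clusters disjoint pools of $g_c$ clusters each. Set
$$q_c=\kappa_0x_c/\vartheta\le m/4,\qquad L_c=\lceil q_c\rceil,\qquad\theta_c=q_c/L_c,\qquad b_c=2\lfloor m/(2L_c)\rfloor.$$
Build one gadget with $g=g_c$, $N=L_c$, block size $b_c$ and probability $\theta_c$. Place each host's blocks in a different cluster of the pool. Use the $L_c$ largest residuals of cluster $c$ as heights. At most one host in each pool is active, so every table lies in $\mathcal N_{\rm cl}$.

Using $3q_c\le x_c$ and $se^{s/2}\le e^s-1$ for $s\ge0$, this gadget's first term in (5) is at most
$$\frac{2e^3(\varepsilon q_c)^2e^{3\varepsilon q_c}}{g_cm}\le\frac{2e^3\kappa_0^2t_c^2}{\vartheta^2g_cm}\le\frac{4e^3\kappa_0^2\,t_c\sqrt n}{\vartheta^2Cm}.$$
These terms sum to at most $4e^3\kappa_0^2$, so Lemma A.4 applies whenever $\Delta>0$. By (7) and (F1),
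$$\Delta\ge\frac{\kappa_0}{2\vartheta}\sum_{c\text{ heavy}}S_c(x_c).$$
Combining this with part (a) proves (b). ∎

#### Proof of Lemma A.5

**Reduction to one layer.** Let $W_\ell$ denote the $g$ halves in one layer of one gadget. Let $\mathcal F$ consist of $z$, the marked units in all other layers of all gadgets, and the activations of all other gadgets.

The variable $W_\ell$ is independent of $\mathcal F$ and the other halves. Given $\mathcal F$, the other halves are independent of $(W_\ell,M)$. By the chain rule, $I(W;M\mid z)$ is at most the sum of $I(W_\ell;M\mid\mathcal F)$ over all layers of all gadgets.

Fix a value of $\mathcal F$. With respect to a common dominating measure, define the following output densities:

- $p_0$, when this gadget is inactive;
- $p_{u,j}$, when host $u$ is active and unit $j$ is marked in layer $\ell$;
- $p_u$, when host $u$ is active but its layer-$\ell$ height is replaced by zero.

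Given $W_\ell$, the output density is
$$p_W=(1-\theta)p_0+\frac\theta g\sum_u\frac2b\sum_{j\in W_{u,\ell}}p_{u,j}.$$
Let $\bar p=\mathbb Ep_W$. Then $0\le p_W\le2\bar p$. Relative entropy is at most $\chi^2$ divergence, so the information in this layer is at most $\int\operatorname{Var}(p_W)/\bar p$.

**Removing $\delta$.** Put $\delta'=Ne^{\varepsilon N}\delta$. Iterating Definition 2.1 shows that inputs at distance at most $N$ have output laws satisfying the privacy inequality with parameters $(\varepsilon N,\delta')$.

Clip $p_u$ pointwise to $[e^{-\varepsilon N}p_0,e^{\varepsilon N}p_0]$, obtaining $p'_u$. Then clip $p_{u,j}$ to $[e^{-\varepsilon}p'_u,e^\varepsilon p'_u]$, obtaining $p'_{u,j}$. The privacy inequalities give
$$\|p_u-p'_u\|_1\le2\delta',\qquad\|p_{u,j}-p'_{u,j}\|_1\le2\delta+2e\delta'\le8\delta'.$$
Define $p'_W$ and $\bar p'$ from the clipped functions. Let $\eta$ be the average of $|p_{u,j}-p'_{u,j}|$ over $(u,j)$. Then
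$$\int\eta\le8\delta',\qquad|p_W-p'_W|\le2\eta,\qquad|\bar p-\bar p'|\le\eta.$$
Where $\eta>\bar p/2$, we have $\operatorname{Var}(p_W)/\bar p\le\bar p\le2\eta$. Elsewhere $\bar p'\le3\bar p/2$, and
$$\frac{\operatorname{Var}(p_W)}{\bar p}\le\frac{2\operatorname{Var}(p'_W)+8\eta^2}{\bar p}\le\frac{3\operatorname{Var}(p'_W)}{\bar p'}+4\eta.$$

**Bounding the variance.** The halves are independent across hosts, and each is a sample of $b/2$ units without replacement. Also $|p'_{u,j}-p'_u|\le(e^\varepsilon-1)e^{\varepsilon N}p_0$. Hence
$$\operatorname{Var}(p'_W)\le\frac{2\theta^2(e^\varepsilon-1)^2e^{2\varepsilon N}}{gb}\,p_0^2,\qquad\bar p'\ge e^{-\varepsilon(N+1)}p_0.$$
The information in one layer is therefore at most
$$\frac{6\theta^2(e^\varepsilon-1)^2e^{\varepsilon(3N+1)}}{gb}+32\delta'.$$
Summing over layers and using $\varepsilon\le1$ proves (5). ∎

### A.6 Proof of Theorem 4.2 and Corollary 4.3

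**Part (a).** The bound on $\mathcal R$ and the lower bound on $\mathrm{OPT}_{\rm cl}$ follow from Theorems 3.4 and 4.1(b). Permuting coordinates preserves $\mathcal H_2$ and maps $\mathcal H_1$ into $\sqrt\vartheta\,\mathcal H_1$. Every table in $\mathcal N_{\rm cl}(y,\mu)$ thus has hidden mass at most $\sqrt\vartheta\,\Psi(y,\mu)$ for suitable centers. The upper bound on $\mathrm{OPT}_{\rm cl}$ follows from (4).

**Part (b).** Every $x\in\mathcal H_2$ has $x_c\le\log(1+\sqrt n)/\varepsilon$. The hypothesis therefore gives $\mathcal H_2\subseteq\mathcal H_1$, so $\Psi\le2\Psi_1$. Apply Theorems 3.4 and 4.1(a).

**Part (c).** Apply (F3) and Theorems 3.4 and 4.1(c).

**Part (d).** Let class $s$ consist of the clusters with size in $[2^s,2^{s+1})$, where $2\le s\le\log_2n$. A nonempty class has $n^{(s)}\ge2^s$ units. Run Algorithm 1 on it with exponent
$$A_s=(A+1)\log n/\log n^{(s)}.$$
The classes are disjoint, so the combined release is $\varepsilon$-label DP.

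Let $\Psi^{(s)}$ be the hidden mass of class $s$, viewed as its own population. Theorem 3.4 and Minkowski's inequality give
$$n\mathcal R(y)\lesssim\alpha^{-1}\sum_s\big(A_s\Psi^{(s)}+Bn^{-A-1}\big).$$
Apply Theorem 4.1(b) to class $s$ with $\vartheta=2$, setting all other outcomes to zero. This gives $\Psi^{(s)}\lesssim n\,\mathrm{OPT}_{\rm cl}(y,\mu)$. Finally, $\sum_sA_s\lesssim A\log n\log\log n$. ∎

**Corollary 4.3.** Hölder's inequality gives $\mathrm{Top}_k(d(a))\le k^{1-1/p}n^{1/p}\sigma$. The upper bound follows from (F3) and (4). For the lower bound, apply Theorem 4.1(c) to a table with $\lfloor k\rfloor$ residuals equal to $\sigma(n/k)^{1/p}$ in one arm, and all other residuals zero. ∎

### A.7 Proof of Proposition 4.4

Let $w$ be uniform on $\{0,1\}^n$, and define
$$U_i=2n\,\mathbb E_w[(2w_i-1)\hat\tau_w],$$
which is a function of $(z,M)$. Unbiasedness gives $\mathbb EU_i=\tau_i:=y_i(1)-y_i(0)$ at every table. Bessel's inequality for the orthonormal functions $2w_i-1$ yields
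$$n^2\mathcal R(y)^2\ge\frac14\sum_i\operatorname{Var}(U_i).$$

Replacing $(y_i(0),y_i(1))$ by one of $(0,B)$ and $(B,0)$ changes $\tau_i$ by at least $B$. For each $z$, it changes at most one observed outcome. So the likelihood ratio $\Lambda$ between the two laws of $(z,M)$ satisfies $|\Lambda-1|\le e^\varepsilon-1$. Hence
$$B\le\big|\mathbb E[(\Lambda-1)(U_i-\tau_i)]\big|\le(e^\varepsilon-1)\sqrt{\operatorname{Var}(U_i)}.$$
Squaring and summing over $i$ proves the claim. ∎

### A.8 Proof of Proposition 4.5

Independently for each cluster, draw:

- a center $\mu_c$ uniformly from $\{r,2r,\dots,(\lfloor B/r\rfloor-1)r\}$;
- a uniform vector $V_c\in\{\pm1\}^4$ with sum zero;
- a uniform sign $W_c$.

Put $s_i=W_cV_{c,i}$ for $i\in c$. With probability $\theta$ the cluster is *active*, and $y_i(a)=\mu_c+(2a-1)rs_i$. Otherwise all its potential outcomes equal $\mu_c$. Take $w_\pm=(1\pm s)/2$. Then $n\tau_{w_\pm}$ equals $\pm4r$ times the number of active clusters.

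The chain rule bounds $I(W;M\mid V,z)$ by the sum over clusters of the information about $W_c$, given $V$, $z$ and the table outside $c$. Fix these conditioning variables. Let $P_0$ be the output law when the four observed outcomes in $c$ are zero. For a prior-based mechanism, the likelihood ratio with respect to $P_0$ at a fixed output has the form
$$(1+\varphi)\prod_{i\in c}(1+\varphi_i)=1+\varphi+\sum_{i\in c}\varphi_i+O(\varepsilon^2).$$
Here $\varphi$ depends only on the two histograms in $c$, and $\varphi_i$ depends only on $y_i$. All five functions are $O(\varepsilon)$, and the ratio is at least $e^{-8\varepsilon}$.

Compare $W_c=1$ with $W_c=-1$ in an active cluster. The law of each $y_i$ is shifted by two grid steps, so it changes by at most $4r/B$ in total variation. For the pair of histograms there are two cases.

- If the treated units have opposite signs, both histograms equal $\{\mu_c-r,\mu_c+r\}$ for either value of $W_c$.
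- If they have the same sign, all four observed outcomes coincide. Changing $W_c$ shifts their common value by two grid steps.

In both cases the joint law of the histograms changes by at most $4r/B$.

The two conditional output densities, relative to $P_0$, therefore differ pointwise by $O(\theta\eta)$, where $\eta=\varepsilon^2+\varepsilon r/B$. The $\chi^2$ bound gives
$$I(W;M\mid V,z)\lesssim n\theta^2\eta^2.$$
Choose $\theta=\min\{1,\kappa_1/(\eta\sqrt n)\}$ for a small universal constant $\kappa_1$. Then $\Delta=nr\theta$, and $4r\le2\Delta$ once $n$ exceeds a universal constant. Lemma A.4 gives a table with $\mathcal R\gtrsim r\theta$, which is the stated bound. ∎
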